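# An Instability Window for Deep Feedback Control with Direct Linear Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Strong deep feedback control (Strong-DFC) trains a network by reducing the control needed to hold its output at the label. Its gradient guarantee requires feedback weights that match the network Jacobian on every sample, whereas its feedback pathway is shared by all samples. We show that this mismatch can make an exact solution unstable. We study noise-free, full-batch learning in bias-free tanh networks with one output, fixed hidden widths and Gaussian inputs of growing dimension. A teacher of the same architecture provides the labels. For almost every teacher with at least two hidden layers, of widths $n_2\ge n_1\ge2$, there is a number $\kappa<1$ with the following property. If the number of samples per weight tends to a limit strictly between $\kappa$ and $1/\kappa$, the teacher is with high probability an unstable equilibrium of learning. This holds for any fixed feedback weights that reach every first-layer neuron and keep the control loop uniformly stable. For an explicit family of teachers, with the first layer trained, we determine both edges of the window in the limit of large width. They are $\rho^2$ and $1/\rho^2$, where $\rho$ is the correlation between a neuron's local slope and its influence on the output.

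## 1 Introduction

Biologically motivated methods for credit assignment replace the gradient by a signal that is available at the synapse. A common justification is that the resulting update makes an acute angle with the gradient update (Lillicrap et al., 2016; Nøkland, 2016). Deep feedback control obtains this signal from a controller that acts on every layer through direct linear connections (Meulemans et al., 2021). Meulemans et al. (2022a) let the controller drive the output all the way to the label. They prove that a simplified form of the resulting Strong-DFC update descends the control cost, provided that the column space of the feedback weights equals the row space of the network Jacobian.

In a nonlinear network the Jacobian varies with the input, so one feedback matrix cannot in general meet this condition on all samples. Meulemans et al. (2022a,b) point this out and show experimentally that approximate alignment can work well. This leaves open whether their guarantee extends to well-chosen linear feedback, even in the weak form that exact solutions are locally stable.

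The related theory that we know of does not settle the question. Song et al. (2021) prove convergence of feedback alignment in heavily overparameterized two-layer networks. Garg and Vempala (2021) and Safaai et al. (2026) show that fixed feedback can select the wrong stationary point in linear models that cannot fit their targets. Hao et al. (2026) argue from experiments that gradient alignment is an incomplete diagnostic. In our setting the network fits the data exactly, so the right weights are stationary and only their stability is in question.

Here, we show that the guarantee does not extend. For generic deep tanh teachers with high-dimensional Gaussian inputs, there is a window of sample sizes in which the teacher is unstable, whichever admissible feedback weights are fixed. For an explicit family with a trained first layer, we find the window exactly as the width grows. Learning is then stable with few samples, unstable with more, and stable again with many.

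The closest mathematical precedent is due to Akemann et al. (2021). The nonzero spectrum of a product of two complex Gaussian matrices with correlation $\rho$ fills an ellipse, which surrounds the origin when the aspect ratio lies between $\rho^2$ and $1/\rho^2$. Limiting spectra are now also known for polynomials in Ginibre and GUE matrices (Han, 2026; Collins et al., 2026). A network lies outside these models. Its matrices have tensor-product rows, the controller reweights the samples, and the upper layers add a non-normal perturbation. We handle these features by combining the spectral comparison theorem of Bandeira et al. (2024) with an analytic continuation argument.

## 2 Background

Consider a network with $L$ layers, no biases and one output. The activation $\phi$ is $\tanh$ in the hidden layers and the identity at the output. For an input $r_0=x$ with label $y$, the steady state of Strong-DFC satisfies

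$$v_i=W_ir_{i-1}+Q_iu,\qquad r_i=\phi(v_i),\qquad y-v_L=\alpha u .$$

Here $u$ is the control, $Q=(Q_1,\dots,Q_L)$ stacks the feedback weights, and $\alpha\ge0$ is the effective leak of the controller. We study the plasticity rule of Meulemans et al. (2022a), evaluated at steady state and summed over $P$ samples:

$$\dot W_i\ \propto\ \sum_{p=1}^P\big(\phi(v_i^{(p)})-\phi(W_ir_{i-1}^{(p)})\big)\,r_{i-1}^{(p)T}. \tag{1}$$

The feedback weights are held fixed.

**Teacher and data.** The first hidden layer has $n\ge2$ neurons. The inputs $x_p=(\xi_p,z_p)\in\mathbb R^n\times\mathbb R^d$ are independent standard Gaussians. Labels come from a teacher of the same architecture with $W_1=[V\ \ 0]$ and $V$ invertible. Every first layer of full row rank has this form after a rotation of the inputs.

The first layer is plastic. Each other layer is either plastic or held at the teacher's weights, so there are $D=nd+O(1)$ plastic weights. We fix $V$ and the teacher's upper layers, and let

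$$d\to\infty,\qquad P/D\to\lambda\in(0,\infty).$$

**Linearized learning.** At the teacher, let $J_i=\partial v_L/\partial v_i$ and $J=[J_1,\dots,J_L]$. Define

$$a=J_1^T,\qquad \gamma=\phi'(v_1),\qquad \ell=JQ+\alpha .$$

These are the influence of the first-layer neurons on the output, their local slopes, and the gain of the control loop. All three are functions of $r=\tanh(V\xi)$, analytic near the cube $[-1,1]^n$.

Let $g_p$ be the gradient of the output on sample $p$ with respect to the plastic weights $\theta$. To first order, a displacement $\delta\theta$ requires the control $u_p=-g_p^T\delta\theta/\ell_p$. Up to a rescaling of time, (1) therefore linearizes to

$$\delta\dot\theta=-M\,\delta\theta,\qquad M=\frac1d\sum_p h_pg_p^T, \tag{2}$$

where the block of $h_p$ for layer $i$ is $\operatorname{diag}(\phi'(v_i))Q_ir_{i-1}^T/\ell$, evaluated at $x_p$. We call the teacher *unstable* if $M$ has an eigenvalue with negative real part.

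The idealized algorithm of Meulemans et al. (2022a) drops $\phi$ from (1) and sets $Q=J^T$ separately for each sample. Then $h_p=g_p/\ell_p$ and $M\succeq0$, so the teacher is never unstable.

## 3 Shared feedback weights destabilize exact solutions

**Measuring the best possible alignment.** Changing $Q$ rescales the coordinates of $\gamma$ and reweights the samples through $\ell$. A bound that covers all $Q$ must allow for both effects. We define

$$\kappa=\frac1n\,\sup_{A,B,\omega}\left(\mathbb E\Big[\omega\,(B\gamma)^T\frac{Aa}{\|Aa\|}\Big]\right)^2
\quad\text{subject to}\quad \mathbb E\big[\omega^2B\gamma\gamma^TB^T\big]\preceq I. \tag{3}$$

The supremum is over invertible real $n\times n$ matrices $A,B$ and bounded measurable scalar functions $\omega(r)$. By Cauchy–Schwarz, $\kappa\le1$. One can read $\kappa$ as a squared cosine between slopes and influences, after the most favorable changes of coordinates and sample weights. It depends only on the teacher.

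**Theorem 1.** *Assume Condition A and $\kappa<\lambda<1/\kappa$. Let $\mathcal Q$ be a compact set of feedback weights that satisfy Condition B. Then for every $m$ and all sufficiently large $d$,*

$$\sup_{Q\in\mathcal Q}\ \Pr(\text{the teacher is not unstable under }Q)\le d^{-m}.$$

**Condition A.** The $n^2$ functions $a_k\gamma_j$ are linearly independent.

**Condition B.** All entries of $Q_1$ are nonzero, and $\ell>0$ on $[-1,1]^n$.

The proof is in Appendix A. The first part of Condition B excludes first-layer neurons that never learn. The second is the stability condition of Meulemans et al. (2022a) for the control loop, imposed uniformly over inputs.

The probability bound also limits tuning on the training set. By a union bound, any fixed list of polynomially many candidates in $\mathcal Q$ fails simultaneously with high probability. One example is a grid of mesh $d^{-100}$.

**The window is generically nonempty.**

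**Proposition 2.** *Condition A implies $\kappa<1$. If $L\ge3$ and the second hidden layer has at least $n$ neurons, Condition A holds for Lebesgue-almost every $(W_2,\dots,W_L)$.*

The depth requirement is necessary. With one hidden layer, the fixed choice $Q_1=W_2^T$, $Q_2=1$ gives $h_p=g_p/\ell_p$ on all samples, and hence $M\succeq0$.

**Other exact solutions do not help when $\lambda>1$.** Call a network *regular* if every hidden neuron has nonzero incoming and outgoing weight vectors, and no two neurons in a layer have equal or opposite incoming vectors. We regard (1) as a flow on the steady states whose loop gains are all positive. These form a manifold with local coordinates $\theta$.

**Corollary 3.** *Let the teacher be regular and satisfy Condition A, and let $1<\lambda<1/\kappa$. For Lebesgue-almost every fixed $Q$, the following holds with probability tending to one. The initial states from which the flow converges to a zero-control state of this manifold form a set of measure zero.*

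## 4 A family of networks with an exactly known window

Fix $L\ge3$ and $w>0$. The *diagonal teacher* has hidden layers of width $n$ and weights

$$V=I,\qquad W_2=\dots=W_{L-1}=wI,\qquad W_L=\mathbf 1^T .$$

Its pairs $(a_j,\gamma_j)$ are independent and identically distributed. Their correlation $\rho=\operatorname{Corr}(a_j,\gamma_j)$ lies in $(0,1)$ and depends only on $L$ and $w$.

**Theorem 4.** *Fix $L\ge3$, $w>0$ and $\lambda>0$. For the diagonal teacher of any sufficiently large fixed width $n$:*

*(i) If $\rho^2<\lambda<1/\rho^2$, the conclusion of Theorem 1 holds.*

*(ii) Suppose that $\lambda<\rho^2$ or $\lambda>1/\rho^2$, and that only the first layer is plastic. Take $Q_1=q\mathbf 1$ with $q>0$ sufficiently small, $Q_L=1$, and $Q_i=0$ otherwise. With probability tending to one as $d\to\infty$, $M$ has $\min(P,D)$ eigenvalues with positive real part, and its other eigenvalues are zero.*

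The proof is in Appendix B. The feedback in (ii) satisfies Condition B, so Theorem 1 and the proof of (i) together give $\kappa\to\rho^2$. In particular, neither edge in Theorem 1 can be improved by a universal constant factor.

**Correct signs do not prevent instability.** All Jacobians of the diagonal teacher are positive. If $Q$ has positive entries, as the mean Jacobian $\mathbb E[J]^T$ does, then $h_p$ and $g_p$ have the same sign in every coordinate. To first order, every sample thus moves every synapse in the direction that lowers its own error. Inside the window, the sum of these updates is nevertheless unstable.

**The window can be arbitrarily wide.** For $w>1$ we have $\rho^2=O(w^{-L})$ (Appendix B.1). Any given $\lambda$ therefore falls inside the window for a sufficiently deep and wide diagonal teacher.

## 5 Discussion

For two or more hidden layers, the guarantee for Strong-DFC cannot in general be extended to fixed shared feedback, even as a statement about local stability. The obstruction appears without noise, with a stable control loop, and at weights that fit the data perfectly. It also shows that alignment should be judged together with the number of samples per weight. In Theorem 4, the correlation needed for stability is $\sqrt{\min(\lambda,1/\lambda)}$, which approaches one as the numbers of samples and weights meet.

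Our results have several limits. They are asymptotic in the input dimension and give no growth rate for the instability. For $\lambda\le1$, exact solutions other than the teacher may be stable, and we do not treat students wider than the teacher. Sharpness is proved only for the diagonal family with a plastic first layer. Finally, we analyze full-batch learning with $Q$ held fixed. Feedback that varies with the input, or changes as fast as the forward weights, is not covered.

## Appendix A. Proofs for Section 3

Put $b=\operatorname{diag}(Q_1)\gamma/\ell$. Let $X$ and $Y$ have rows $(a_p\otimes z_p)^T/\sqrt d$ and $(b_p\otimes z_p)^T/\sqrt d$. Collect the remaining coordinates of $g_p/\sqrt d$ and $h_p/\sqrt d$ in the rows of $X_0$ and $Y_0$. These two matrices have a fixed number of columns and depend only on the $\xi_p$. Define

$$K=XY^T+X_0Y_0^T,\qquad T(s)=s(s+K)^{-1}.$$

The matrices $K$ and $M$ have the same nonzero eigenvalues. If the teacher is not unstable, $T$ is therefore holomorphic on $\operatorname{Re}s>0$.

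The proof first bounds $T$ polynomially in $d$. Holomorphy then forces an associated free operator to be invertible on the whole half-plane. The equations for its inverse finally give $\lambda\le\kappa$ or $\lambda\ge1/\kappa$.

Constants are uniform over $\mathcal Q$. An event is *overwhelming* if its complement has probability $o(d^{-m})$ for every $m$. By standard Gaussian bounds, it is overwhelming that $X,Y,X_0,Y_0$ have bounded norms and that $\max_p\|\xi_p\|\le\log d$.

### A.1 A polynomial bound on the resolvent

**Lemma S1.** *Let $\mathcal A$ be a finite-dimensional space of functions analytic near $[-1,1]^k$. Let $\zeta\in\mathbb R^k$ be a centered nondegenerate Gaussian, and let $z$ be an independent standard Gaussian vector. Let $f\not\equiv0$ be a polynomial of degree at most four in $(\zeta,z)$, with coefficients of the form $A(\tanh\zeta)$, $A\in\mathcal A$. Then*

$$\Pr(|f|\le\delta\|f\|_{L^2})\le C\delta^c,\qquad |f(0,0)|\le C(1+\dim z)^2\|f\|_{L^2},$$

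*where $c,C>0$ depend only on $\mathcal A$ and the law of $\zeta$.*

*Proof.* First suppose that $z$ is absent. For a basis $(A_j)$ of $\mathcal A$, the functions $\zeta^\beta A_j(\tanh\zeta)$ with $|\beta|\le4$ are linearly independent. Indeed, a relation among them extends holomorphically to the region where all $\operatorname{Re}\zeta_i$ are large. There the coefficients are $i\pi\mathbb Z^k$-periodic, and a polynomial that vanishes on a translate of this lattice is zero. Let $N$ be the number of these functions, and normalize $f$ to have a unit coefficient vector.

Let $\eta,\eta_1,\dots,\eta_N$ be independent and uniform on $[-1,1]^k$. Expand $f(\zeta+\eta)$ in the functions $\eta^\beta A_j(\tanh(\zeta+\eta))$. Translation of polynomials has a polynomial inverse, so the coefficient vector has norm at least $c(1+\|\zeta\|)^{-4}$.

Let $\Delta$ be the determinant of these $N$ functions evaluated at $\eta_1,\dots,\eta_N$. By the addition formula for $\tanh$, it is an analytic function of $(\tanh\zeta,\eta_1,\dots,\eta_N)$ near a compact box. It is not identically zero, by linear independence at $\zeta=0$. Weierstrass preparation and compactness give $\operatorname{vol}\{|\Delta|\le\delta\}\le C\delta^c$. Since $\tanh\zeta$ has a square-integrable density, a bound of the same form holds in probability.

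If $|f(\zeta+\eta_j)|\le\delta$ for all $j$, then $|\Delta|\le C\delta(1+\|\zeta\|)^4$. Conditioning on $\zeta$, Jensen's inequality and the Gaussian tail bound now give

$$\Pr(|f(\zeta+\eta)|\le\delta)^N\le C\delta^c .$$

The density of $\zeta$ is at most a constant times that of $\zeta+\eta$. This proves the first bound without $z$.

In general, expand $f=\sum_\nu f_\nu(\zeta)\mathrm{He}_\nu(z)$ in orthonormal Hermite polynomials. The coefficients of the $f_\nu$ form a matrix with $N$ columns, whose top singular value is at least $c\|f\|_{L^2}$. Hence $(\sum_\nu|f_\nu|^2)^{1/2}\ge c\|f\|_{L^2}|f_*|$ for some $f_*(\zeta)$ with a unit coefficient vector.

Apply the first case to $f_*$. Then, conditionally on $\zeta$, apply the inequality of Carbery and Wright (2001): $\Pr(|F|\le\delta\|F\|_{L^2})\le C\delta^{1/4}$ for nonzero Gaussian polynomials $F$ of degree at most four. The bound on $f(0,0)$ follows from the same expansion by Cauchy–Schwarz. ∎

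**Lemma S2.** *For every $m$ there is $C$ such that $\Pr(\|T(s)\|>d^C)\le d^{-m}$ for all large $d$, all $s\ne0$ and all $Q\in\mathcal Q$.*

*Proof.* Let $I$ be a set of one or two samples, and condition on the others. Let $M'$ be (2) without the samples in $I$, and put $q_{pp'}=g_p^T(s+M')^{-1}h_{p'}/d$ for $p,p'\in I$. Woodbury's identity gives $T_{II}=(1+q)^{-1}$. These inverses exist almost surely, since their determinants are analytic in the inputs and nonzero when the inputs vanish.

Lemma S1 applies to $\det(1+q)\prod_{p\in I}\ell_p$, with $\zeta=(V\xi_p)_{p\in I}$ and a space $\mathcal A$ that depends only on the teacher. There are no biases, so $g_p=0$ at $x_p=0$. The value of this function at the origin is therefore bounded below. Hence $|\det T_{II}|\le d^C$, except with a probability that is any desired inverse power of $d$ when $C$ is large.

For $I=\{1,2\}$, swapping the two samples exchanges $\ell_2q_{12}$ and $\ell_1q_{21}$, so they have the same $L^2$ norm. Markov's inequality for the first and Lemma S1 for the second give $|q_{12}|\le d^C|q_{21}|$, with the same kind of probability. Consequently,

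$$|T_{12}|^2\le d^C|T_{12}T_{21}|=d^C\,|T_{11}T_{22}-\det T_{II}|\le d^{C'} .$$

A union bound over all entries finishes the proof. ∎

### A.2 The free model

Condition on the $\xi_p$ and write

$$\mathcal P(s)=\begin{pmatrix}sI&Y^T\\-X&I\end{pmatrix}=\Lambda+\sum_i z_iE_i ,$$

where $i=(p,j)$ runs over the coordinates of all the $z_p$. The free model $\mathcal P_f(s)$ replaces $z_i$ by $\mathsf s_i=\mathsf l_i+\mathsf l_i^*$. Here the $\mathsf l_i$ are the creation operators on full Fock space, so $\mathsf l_i^*\mathsf l_k=\delta_{ik}$. Let $\tau$ be the vacuum expectation, applied entrywise.

We use Theorem 2.2 of Bandeira et al. (2024). Let $H$ be a self-adjoint $N\times N$ Gaussian matrix, with $\sigma^2=\|\mathbb E(H-\mathbb EH)^2\|$ and $v^2=\|\operatorname{Cov}(H)\|$. With probability at least $1-e^{-t^2}$, the spectra of $H$ and of its free model are within Hausdorff distance $C\sqrt{v\sigma}(\log N)^{3/4}+Cvt$.

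For the self-adjoint dilation of $\mathcal P(s)$ we have $\sigma=O(1)$ and $v=O(d^{-1/2})$, because the $E_i$ have disjoint supports. A union bound over a net of values of $s$ shows that, overwhelmingly,

$$\big|\,\|\mathcal P(s)^{-1}\|^{-1}-\|\mathcal P_f(s)^{-1}\|^{-1}\big|\le d^{-1/5} \tag{4}$$

throughout any fixed bounded set. A nonexistent inverse is given norm $\infty$.

We also use a Fock space factorization in the manner of Lehner (1999). Put $\mathcal C_+=\sum E_i\otimes\mathsf l_i$ and $\mathcal C_-=\sum E_i\otimes\mathsf l_i^*$. For any invertible matrix $\Gamma$, expanding the product gives

$$\mathcal P_f=(1+\mathcal C_-\Gamma)\Gamma^{-1}(1+\Gamma\mathcal C_+)+\Big(\Lambda-\Gamma^{-1}-\sum_iE_i\Gamma E_i\Big). \tag{5}$$

Moreover, $\|(\Gamma\mathcal C_+)^k\|^2=\|\Psi_+^k(I)\|$ and $\|(\mathcal C_-\Gamma)^k\|^2=\|\Psi_-^k(I)\|$, where

$$\Psi_+(U)=\sum_iE_i^*\Gamma^*U\Gamma E_i,\qquad \Psi_-(U)=\sum_iE_i\Gamma U\Gamma^*E_i^* .$$

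Suppose that $\Gamma=\operatorname{diag}(G\otimes I_d,S_1,\dots,S_P)$. On matrices of this block form, $\Psi_\pm$ interchange the weight block and the sample block. Their squares act on the $n\times n$ weight block as

$$\begin{aligned}
\Phi_+(U)&=\frac1d\sum_p|S_p|^2(b_p^TG^*UGb_p)\,a_pa_p^T,\\
\Phi_-(U)&=\frac1d\sum_p|S_p|^2(a_p^TGUG^*a_p)\,b_pb_p^T .
\end{aligned} \tag{6}$$

These maps are respectively adjoint and similar to

$$\Phi(U)=\frac1d\sum_p|S_p|^2(a_p^TUa_p)\,Gb_pb_p^TG^* ,$$

so all three have the same spectral radius.

**Lemma S3.** *If $\mathcal P_f(s)$ is invertible, then $\Gamma=\tau(\mathcal P_f^{-1})$ has the block form above, and the last term of (5) vanishes. Explicitly,*

$$G^{-1}=sI+\frac1d\sum_pS_pb_pa_p^T,\qquad S_p^{-1}=1+a_p^TGb_p. \tag{7}$$

*Furthermore, $\Phi$ has spectral radius less than one, and $\frac1d\sum_p|1-S_p|^2\le n$.*

*Proof.* The joint law of the $\mathsf s_{(p,j)}$ is invariant under a sign change of any sample $p$ and under signed permutations of $j$. This gives the block form of $\Gamma$, and also

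$$\Xi:=\tau(\mathcal P_f^{-1}\mathcal P_f^{-*})=\operatorname{diag}(\Sigma\otimes I_d,\chi_1,\dots,\chi_P).$$

Semicircular integration by parts gives

$$\tau(\mathsf s_i\mathcal P_f^{-1})=-\Gamma E_i\Gamma,\qquad
\tau(\mathsf s_i\mathcal P_f^{-1}\mathcal P_f^{-*})=-\Gamma E_i\Xi-\Xi E_i^*\Gamma^* .$$

It applies because $\mathcal P_f^{-1}=\varepsilon\mathcal P_f^*\sum_k(1-\varepsilon\mathcal P_f\mathcal P_f^*)^k$ converges geometrically for small $\varepsilon$.

Apply $\tau$ to $\mathcal P_f\mathcal P_f^{-1}=1$ and to $\mathcal P_f\mathcal P_f^{-1}\mathcal P_f^{-*}=\mathcal P_f^{-*}$. We obtain

$$\Gamma^{-1}=\Lambda-\sum_iE_i\Gamma E_i,\qquad \Xi=\Gamma\Big(I+\sum_iE_i\Xi E_i^*\Big)\Gamma^* .$$

The first identity is (7). The blocks of the second are

$$\Sigma=G\Big(I+\frac1d\sum_p\chi_pb_pb_p^T\Big)G^*,\qquad \chi_p=|S_p|^2(1+a_p^T\Sigma a_p).$$

Thus $\Sigma\succ\Phi(\Sigma)$, so the positive map $\Phi$ has spectral radius less than one. Finally, $1-S_p=S_pa_p^TGb_p$. Cauchy–Schwarz gives $\frac1d\sum_p|1-S_p|^2\le\operatorname{tr}(\Sigma^{-1}\Phi(\Sigma))\le n$. ∎

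**Lemma S4.** *Suppose that, along a sequence $d\to\infty$, $\mathcal P_f(s)$ is invertible for $\operatorname{Re}s>t_d$, where $t_d\to t$. Then there are a subsequence and a discrete subset $Z$ of $\mathcal U=\{\operatorname{Re}s>t\}$ such that, locally uniformly on $\mathcal U\setminus Z$:*

- *$G$ converges to an invertible limit;*
- *$\max_p|S_p|$ is bounded;*
- *the spectral radius of $\Phi$ is bounded away from one;*
- *$\|\mathcal P_f^{-1}\|$ is bounded.*

*Proof.* By Lemma S3, $G^{-1}-sI$ is uniformly bounded. Montel's theorem gives a subsequential limit of $G^{-1}$, which is invertible for large $s$. Let $Z$ be the zero set of its determinant. Then $G$ converges off $Z$.

The functions $1+a_p^TGb_p$ are zero-free, form a normal family on the connected set $\mathcal U\setminus Z$, and are close to one for large $s$. Hurwitz's theorem bounds them away from zero on compact sets. This bounds the $S_p$.

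Write $\Phi(U)=\sum_pN_pUN_p^*$, where $N_p=S_pGb_pa_p^T/\sqrt d$ is holomorphic in $s$. The functions

$$\frac1k\log\sum_{p_1,\dots,p_k}\|N_{p_1}\cdots N_{p_k}\|_F^2$$

are subharmonic. Along powers of two they decrease to the logarithm of the spectral radius of $\Phi$, which is therefore subharmonic too. It is negative everywhere, and at most $-1$ on a fixed disc far to the right. The two-constants theorem bounds it by a negative constant on each compact set.

On compact subsets of $\mathcal U\setminus Z$, the maps $\Phi_\pm$ thus have bounded norm, fixed dimension and spectral radius at most $1-c$. Their powers decay at a uniform geometric rate. The Neumann series for the outer factors of (5) then bound $\mathcal P_f^{-1}$. ∎

### A.3 Proof of Theorem 1

Suppose that the bound fails for some $m$, infinitely many $d$, and feedback weights $Q_d\to Q\in\mathcal Q$. Among the points where $\mathcal P_f$ is not invertible, let $s_d$ have the largest real part. The $s_d$ are bounded and depend only on the $\xi_p$. Put $t_d=\max(0,\operatorname{Re}s_d)$.

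**Step 1: choosing the data.** The following inequality is overwhelming:

$$\sigma_{\min}(s_d+K)\le\sigma_{\min}(s_d+XY^T)+d^{-1/4}. \tag{8}$$

To see this, multiply the $z_p$ by independent random signs. This preserves their law and conjugates $XY^T$ by a diagonal sign matrix $\Theta$. A least singular unit vector $e$ becomes $\Theta e$. The rows of $Y_0$ have norm $O(\log d/\sqrt d)$, so Hoeffding's inequality gives $\|X_0Y_0^T\Theta e\|\le d^{-1/4}$ overwhelmingly.

By Lemma S2 and Fubini's theorem, there is $C$ with the following property. With probability $1-o(d^{-m})$, the set where $\|T(s)\|>d^C$ has area at most $1/d$. Only a bounded region matters here, since $\|T(s)\|\le2$ for $|s|\ge2\|K\|$. It is also overwhelming that the empirical law of the $r_p$ is within $o(1)$ of the law of $r$ in the bounded-Lipschitz metric.

We can therefore choose datasets on which the teacher is not unstable and all these events hold, including (4). Pass to a subsequence with $t_d\to t$, and apply Lemma S4.

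On $\operatorname{Re}s\ge\varepsilon$ we have $|\det(s+K)|\ge\varepsilon^P$, and so $\log\|T(s)\|\le C_\varepsilon d$. The sub-mean inequality for $\log\|T\|$ and the area bound now give

$$\log\|T(s)\|\le C\log d+O(1)\quad\text{locally uniformly on }\operatorname{Re}s>0. \tag{9}$$

**Step 2: $t=0$.** The lower right block of $\mathcal P^{-1}$ is $T_0=s(s+XY^T)^{-1}$. By (4) and Lemma S4, it is locally bounded on $\mathcal U\setminus Z$, uniformly in $d$. Also,

$$T=T_0-T_0X_0\,(s+Y_0^TT_0X_0)^{-1}\,Y_0^TT_0 .$$

The matrices $s+Y_0^TT_0X_0$ have fixed size and form a normal family. Any limit is invertible for large $s$. Along a further subsequence, $T$ is thus locally bounded outside a closed countable subset of $\mathcal U$. Since $T$ is holomorphic, the maximum principle makes it locally bounded on all of $\mathcal U$.

Suppose that $t>0$, and pass to a limit $s_d\to s_*$. Apply the three-circles theorem with center $s_*+1$ and radii $1-\varepsilon$ and $1+t/2$. On the inner circle $T$ is bounded, and on the outer circle (9) holds. Hence

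$$\log\|T(s_d)\|\le C_t\,\varepsilon\log d+O_\varepsilon(1).$$

On the other hand, (4) gives $\|\mathcal P(s_d)^{-1}\|\ge d^{1/5}$. Block inversion yields $\sigma_{\min}(s_d+XY^T)=O(d^{-1/5})$. By (8), $\|T(s_d)\|\ge c\,d^{1/5}$. This is a contradiction for small $\varepsilon$, so $t=0$.

**Step 3: the inequality for $\lambda$.** Put $\mu=\lambda n=\lim P/d$. For real $s>0$ outside $Z$, let $G$ now denote the limit from Lemma S4. It is real and invertible. The points $r_p$ become dense in the cube, so $S=(1+a^TGb)^{-1}$ is bounded and continuous there. Lemmas S3 and S4 pass to the limit:

$$G^{-1}=sI+\mu\,\mathbb E[Sba^T],\qquad \mu\,\mathbb E(1-S)^2\le n ,$$

and the limiting map $\Phi$ has spectral radius less than one. The real positive definite matrix $\Sigma=\sum_{k\ge0}\Phi^k(I)$ satisfies $\Phi(\Sigma)\preceq\Sigma$. This says exactly that

$$A=\Sigma^{1/2},\qquad B=\Sigma^{-1/2}G\operatorname{diag}(Q_1),\qquad \omega=\sqrt\mu\,S\,\|Aa\|/\ell$$

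are feasible in (3). For this choice, the expectation in (3) equals $\nu(s)/\sqrt\mu$, where

$$\nu(s)=\mu\,\mathbb E[Sa^TGb]=\mu\,\mathbb E[1-S]=n-s\operatorname{tr}G .$$

Therefore $\nu(s)^2\le\mu n\kappa$. Now let $s\downarrow0$ outside $Z$.

If $G$ stays bounded along a subsequence, then $\nu\to n$, and so $\lambda\ge1/\kappa$.

Otherwise, $\|G\|\to\infty$ and $G/\|G\|\to G_\infty\ne0$ along a subsequence. Conditions A and B and analyticity imply that $a^TG_\infty b\ne0$ almost surely, so $S\to0$ almost surely. The $L^2$ bound gives uniform integrability. Thus $\nu\to\mu$, and so $\lambda\le\kappa$.

Both cases contradict $\kappa<\lambda<1/\kappa$. ∎

### A.4 Proof of Proposition 2

Suppose that $\kappa=1$. Take a maximizing sequence in (3) with positive expectation. Rescaling $\omega$, we may assume $\|A\|=\|B\|=1$, and that $A$ and $B$ converge. Along the sequence,

$$\mathbb E\,\Big\|\omega B\gamma-\sqrt n\,\frac{Aa}{\|Aa\|}\Big\|^2\to0 .$$

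By Condition A and analyticity, the limits satisfy $Aa\ne0$ and $B\gamma\ne0$ almost surely. The second moment matrix of $\sqrt n\,Aa/\|Aa\|$ has trace $n$ and is at most $I$. It therefore equals $I$, and $A$ is invertible.

The display also shows that $Aa$ and $B\gamma$ are almost surely parallel. Applying Condition A to their $2\times2$ minors gives $A_j^TB_k=A_k^TB_j$ for all rows $j\ne k$. The rows of $A$ are independent, so $B=0$, a contradiction.

For genericity, first suppose that the output is $\sum_k\psi(r_k)$, where $\psi$ is a nonempty composition of maps $\tanh(w\,\cdot)$ with $w>0$. A relation $a^TG\gamma\equiv0$ reads

$$\sum_k\psi'(r_k)\,(1-r_k^2)\sum_jG_{kj}(1-r_j^2)=0 .$$

If row $k$ of $G$ were nonzero, fixing the other coordinates generically would show that $\psi'$ is rational. But $\psi'$ is positive and analytic on $\mathbb R$ and decays exponentially. Hence Condition A holds.

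In the stated architectures, the Gram determinant of the $a_k\gamma_j$ on the cube is analytic in $(W_2,\dots,W_L)$. Let the second layer compute the $\tanh r_k$. Pass $\varepsilon$ times their sum through one neuron in each further hidden layer, and divide by $\varepsilon$ at the output. As $\varepsilon\to0$, this network tends to $\sum_k\tanh r_k$ in $C^1$. The determinant is thus not identically zero, and its zero set is null. ∎

### A.5 Proof of Corollary 3

For $P>D$, almost surely every network that fits the data computes the teacher's function. This is a dimension count as in Sontag (2002). If the difference $e_\theta$ of the two functions is not identically zero but vanishes at $x_p$, then some derivative $\partial_x^{\beta_p}e_\theta$ vanishes at $x_p$ with nonzero gradient. Such tuples $(\theta,x_1,\dots,x_P)$ lie in countably many submanifolds of codimension $P$. Since $P>D$, their projections to the data space are null.

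Vlačić and Bölcskei (2021) prove that regular tanh networks that compute the same function differ only by relabelings and sign changes of neurons. A network that is not regular reduces to a regular one with fewer neurons. The zero-control states are therefore finitely many symmetric copies of the teacher. Each copy satisfies Condition A with the same $\kappa$.

For almost every $Q$, the entries of $Q_1$ are nonzero and $\min_r\ell\ne0$ for each copy, because $Q_L$ enters $\ell$ additively. If the minimum is negative, then with probability tending to one some sample has negative loop gain. That copy is then outside the manifold. If the minimum is positive, Theorem 1 applies. By the center-stable manifold theorem, the states that converge to an unstable equilibrium form a null set. ∎

## Appendix B. Proofs for Section 4

### B.1 Properties of the diagonal teacher

Let $\psi$ be the $(L-2)$-fold composition of $\tanh(w\,\cdot)$. Then $\gamma_j=1-r_j^2$ and $a_j=\gamma_j\psi'(r_j)$. Condition A was verified in A.4.

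The function $\psi'$ is positive, even, analytic and strictly decreasing in $|r|$. Hence $a_j$ is a non-affine increasing function of $\gamma_j$. This function vanishes at zero, and its derivative lies between two positive constants. In particular, $0<\rho<1$. Write $\bar a,\bar\gamma$ for the means, $\sigma_a^2,\sigma_\gamma^2$ for the variances, and $c_*=\rho\sigma_a\sigma_\gamma$ for the covariance.

Now let $w>1$ and $k=L-2$. As a function of $\xi_j$, $a_j$ has integral at most two, so $c_*\le\bar a\le1$. For $|\xi_j|\le w^{-k}$, the preactivation in hidden layer $i$ has modulus at most $w^{i-1-k}$. Since $\operatorname{sech}^2v\ge e^{-v^2}$, we have $a_j\ge w^k\exp(-1/(1-w^{-2}))$ on this interval. Thus $\mathbb Ea_j^2\ge c\,w^k$, and $\rho^2=O(w^{-L})$.

### B.2 Proof of Theorem 4(i)

By Theorem 1, it suffices to show that $\kappa\le\rho^2+o(1)$ as $n\to\infty$. Take feasible $A,B,\omega$ in (3), and put $k=\lfloor\sqrt n\rfloor$.

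Obtain $A'$ and $B'$ by capping the singular values of each matrix at its $k$-th largest. Then $\|A'\|_F^2\ge k\|A'\|^2$, and likewise for $B'$. Let $\Pi_0$ project onto the span of $A\mathbf 1$, $B\mathbf 1$ and the top $k$ left singular vectors of both matrices. Splitting the inner product along $\Pi_0$ and using the constraint in (3) gives

$$\Big|\mathbb E\Big[\omega(B\gamma)^T\frac{Aa}{\|Aa\|}\Big]\Big|\le\sqrt{2k+2}+\sqrt{n\,\mathbb ER^2},\qquad
R=\frac{(B\gamma)^T\Pi_0^\perp Aa}{\|B\gamma\|\,\|Aa\|}.$$

The numerator of $R$ equals $(\gamma-\bar\gamma\mathbf 1)^TH(a-\bar a\mathbf 1)$, where $H=B'^T\Pi_0^\perp A'$. Its mean is $c_*\operatorname{tr}H$, of modulus at most $c_*\|A'\|_F\|B'\|_F$. Its variance is at most $C\|H\|_F^2\le C\|A'\|_F^2\|B'\|_F^2/k$.

For the denominator, $\|Aa\|\ge\|A'a\|$ and $\mathbb E\|A'a\|^2\ge\sigma_a^2\|A'\|_F^2$. The Poincaré inequality for convex functions of independent bounded variables gives $\operatorname{Var}\|A'a\|\le C\|A'\|^2$. The same estimates hold for $B\gamma$.

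Thus $|R|\le\rho+o(1)$ with probability $1-o(1)$, uniformly in $A$ and $B$. Since $|R|\le1$, the claim follows. ∎

### B.3 Proof of Theorem 4(ii)

We construct an approximate solution of (7) and insert it into (5). Errors $o(1)$ refer to $d\to\infty$ followed by $n\to\infty$. Unless stated otherwise, bounds are uniform in $n$ and in $\operatorname{Re}s\ge0$.

Up to a positive constant, $h_p=(1+O(qn))\,\gamma_p\otimes x_p$. We take $h_p=\gamma_p\otimes x_p$ and restore the factor at the end.

**Step 1: rescaling.** Put $\Pi=\mathbf 1\mathbf 1^T/n$ and $N=\Pi^\perp+n^{-1/2}\Pi$. Let $\hat a=Na/\sqrt n$ and $\hat b=N\gamma/\sqrt n$. Write $\langle\cdot\rangle$ for the average of a vector's coordinates. By B.1, for every input,

$$a^T\Pi^\perp\gamma\asymp\|\Pi^\perp a\|^2\asymp\|\Pi^\perp\gamma\|^2,\qquad \langle a\rangle\asymp\langle\gamma\rangle,\qquad \|\hat a\|\asymp\|\hat b\|\le C. \tag{10}$$

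The first comparison uses the identity $a^T\Pi^\perp\gamma=\frac1{2n}\sum_{j,k}(a_j-a_k)(\gamma_j-\gamma_k)$.

We distinguish two cases:

- In case I, $\lambda>1$ or $|s|\ge1$. Set $(s_1,s_2)=(s,1)$.
- In case II, $\lambda<1$ and $|s|<1$. Set $(s_1,s_2)=(1,s)$.

Let $\hat X$ and $\hat Y$ have rows $(\hat a_p\otimes x_p)^T/(\sqrt d\,\|\hat b_p\|)$ and $(\hat b_p\otimes x_p)^T/(\sqrt d\,\|\hat b_p\|)$. Redefine

$$\mathcal P=\begin{pmatrix}s_1N^2\otimes I&\hat Y^T\\-\hat X&\operatorname{diag}(s_2/\|\hat b_p\|^2)\end{pmatrix}.$$

In case I, $\mathcal P$ is invertible exactly when $s+M/n$ is. In case II, it is invertible exactly when $s+K/n$ is. It therefore suffices to prove invertibility for all $\operatorname{Re}s\ge0$.

Conditionally on the $\xi_p$, we again have $\mathcal P=\Lambda+\sum_iz_iE_i$. Now $\Lambda$ includes the columns $\hat X_0,\hat Y_0$ that come from $\xi$.

**Step 2: an approximate solution.** The map $y\mapsto(1+\lambda y^2)/(1+\lambda+s/c_*)$ sends the disc $|y|\le\min(1,1/\lambda)$ into itself. Take a fixed point, so that $(1-y)(1-\lambda y)=sy/c_*$.

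In case I, $|y|$ is bounded away from one. Put $\bar S=1-y$ and $t=1/(s+\lambda c_*\bar S)$. In case II, put $t=1-\lambda y$ and $\bar S=1/(s+c_*t)$. In both cases,

$$1/t=s_1+\lambda c_*\bar S,\qquad 1/\bar S=s_2+c_*t,\qquad y=c_*t\bar S .$$

Define

$$t_0=\frac1{s_1/n+\lambda\bar a\bar\gamma\bar S},\qquad G=t\,\Pi^\perp+t_0\Pi,\qquad S=\frac1{s_2+\hat a^TG\hat b}.$$

The numbers $t,t_0,\bar S$ are bounded and have nonnegative real parts, and $\operatorname{Re}\bar S\ge c$. In case II we also have $\operatorname{Re}t,\operatorname{Re}t_0\ge c$. By (10), $|S|\,\|\hat b\|^2\le C$ for every input in both cases.

Consider $\langle a\rangle$, $\langle\gamma\rangle$, and the three quadratic forms in (10) divided by $n$. By Hoeffding's inequality, they are within $n^{-1/4}$ of their limits, except with probability $O(e^{-c\sqrt n})$. On this event, $S=\bar S+o(1)$ and $\|\hat b\|=\sigma_\gamma+o(1)$. The exceptional event is negligible below, because all integrands are polynomially bounded in $n$ and $\|\xi\|$. For fixed $n$, the uniform law of large numbers in the bounded parameters $(s_2,t,t_0)$ lets us replace sample averages by expectations.

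A matrix invariant under all permutations is a combination of $\Pi^\perp$ and $\Pi$. Taking traces against these two projections gives

$$\lambda n\,\mathbb E[S\hat b\hat a^T]=\lambda\bar S(c_*\Pi^\perp+\bar a\bar\gamma\,\Pi)+o(1)=G^{-1}-s_1N^2+o(1). \tag{11}$$

In the same way, the maps (6), formed with $\hat a,\hat b$ and expectations, satisfy

$$\Phi_\pm(\Pi^\perp)=\Big(\frac{\lambda|y|^2}{\rho^2}+o(1)\Big)\Pi^\perp+O(1)\,\Pi,\qquad \Phi_\pm(\Pi)=O(1/n). \tag{12}$$

Our assumption on $\lambda$ gives $\lambda|y|^2/\rho^2\le\min(\lambda,1/\lambda)/\rho^2<1$. For large $n$, the iterates $\Phi_\pm^k(I)$ therefore decay at a uniform geometric rate.

**Step 3: the weights leaving $\xi$.** Let $\Gamma$ be the direct sum of $G\otimes I_d$ and the inverse of

$$\begin{pmatrix}s_1N^2\otimes I_n&\hat Y_0^T\\-\hat X_0&\operatorname{diag}(S_p\|\hat b_p\|^2)^{-1}\end{pmatrix}.$$

We check that this inverse exists and is bounded. As $d\to\infty$, the Schur complement of the sample block tends to

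$$s_1N^2\otimes I_n+\lambda\,\mathbb E\big[S\,(N\gamma)(Na)^T\otimes\xi\xi^T\big].$$

The functions $S,a,\gamma$ are even in each $\xi_k$, so this matrix splits into one $n\times n$ block for each $k$. Block $k$ commutes with the permutations that fix $k$. On the orthogonal complement of $\mathbf 1$ and $e_k$, it is the scalar $s_1+\lambda c_*\bar S+o(1)$. In the orthonormal basis along $\Pi^\perp e_k$ and $\mathbf 1$, it is

$$\operatorname{diag}(s_1,s_1/n)+\lambda\bar SH+o(1),\qquad
H=\mathbb E\left[\xi_k^2\begin{pmatrix}\gamma_k-\bar\gamma\\ \bar\gamma\end{pmatrix}\begin{pmatrix}a_k-\bar a&\bar a\end{pmatrix}\right].$$

Both off-diagonal entries of $H$ are negative, since $a_k$ and $\gamma_k$ decrease in $|\xi_k|$. Also $H_{22}=\bar a\bar\gamma>0$. The ratio $\det H/H_{22}$ is the covariance of $a_k$ and $\gamma_k$ under the Gaussian law weighted by $\xi_k^2$, and is positive.

A fixed diagonal similarity therefore makes $H$ symmetric and positive definite. Since $\operatorname{Re}s_1\ge0$ and $\operatorname{Re}\bar S\ge c$, the Schur complement has a bounded inverse. The same decomposition, applied to $\hat X_0^T\hat X_0$ and $\hat Y_0^T\hat Y_0$, bounds the norms of $\hat X_0$ and $\hat Y_0$. Hence $\Gamma$ is bounded.

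**Step 4: conclusion.** For fixed $n$, the rows of $\hat X_0$ and $\hat Y_0$ have norm $O(\log d/\sqrt d)$. The row and column of $\Gamma$ indexed by sample $p$ therefore equal $S_p\|\hat b_p\|^2e_p$, up to an error that vanishes uniformly in $p$. When computing $\sum_iE_i\Gamma E_i$ and any fixed number of iterates of $\Psi_\pm$ on $I$, we may thus use these diagonal values at a cost of $o(1)$. The factors $\|\hat b_p\|$ cancel in (6).

By (11) and the definition of $S$, the last term of (5) is $o(1)$. The operators $\mathcal C_\pm$ are bounded, by (10) and the trace computation of Step 2. By (12), there is a fixed $k$ such that

$$\|(\Gamma\mathcal C_+)^k\|\le\tfrac12,\qquad \|(\mathcal C_-\Gamma)^k\|\le\tfrac12 .$$

The product in (5) thus has a uniformly bounded inverse. So does $\mathcal P_f$, once $n$ and then $d$ are large.

Fix such an $n$. With probability tending to one, $\|M\|$ and $\|K\|$ are bounded, so only a bounded set of $s$ needs to be considered. With the same probability, $\max_p\|\hat b_p\|^{-2}\le d$, so that $\mathcal P$ is $d$-Lipschitz in $s$ within each case. The comparison (4), applied on a net of mesh $d^{-2}$, shows that $\|\mathcal P^{-1}\|$ is bounded on this set.

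Finally, multiplying the rows of $\hat Y$ by $1+O(qn)$ is a small perturbation in norm when $q$ is small. It preserves invertibility, which proves (ii). ∎
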